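# Polytopes without a Margin: Learning Intersections of Many Halfspaces on the Boolean Cube in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free PAC learning of an intersection of $s$ halfspaces over $\{0,1\}^n$. The known subexponential algorithms need either very few halfspaces or a bound on the weights. We remove both restrictions. For arbitrary real weights, $s=\mathrm{poly}(n)$ and inverse polynomial error, our algorithm runs in time $\exp(O(n^{2/3}\log^{4/3}n))$. It outputs an intersection of halfspaces, tolerates arbitrary negative examples inside the target, and extends to integer inputs of moderate precision. The main tool is a procedure that uses no labels and, with subexponentially small probability, finds a large set of points lying almost entirely on a prescribed side of an unknown hyperplane. Its analysis charges the effect of large weights to a determinant that is bounded because the inputs are integral.

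> **TL;DR**
> 1. **Subexponential learning.** Intersections of polynomially many arbitrary halfspaces on the cube are learnable under every distribution in time $2^{\widetilde O(n^{2/3})}$.
> 2. **A regularity lemma.** A set of integer points splits into pieces on which no linear form has a heavy tail. One potential pays for all repeated splittings.
> 3. **One-sided robustness.** The guarantee also holds in the reliable agnostic model.

## 1 Introduction

An intersection of halfspaces over $\{0,1\}^n$ is the feasible set of a 0/1 integer program. Equivalently, it is a layer of threshold neurons followed by an AND gate. Learning such a set from random examples is a long-standing problem. The difficulty is credit assignment: a negative example does not say which constraint it violates.

Two recent results give subexponential algorithms in restricted cases. Alman, Patel and Servedio [1] learn any function of $s$ arbitrary halfspaces in time $\exp(\sqrt n(\log n)^{O(s)})$, which is useful for $s=O(\log n/\log\log n)$. Patel and Vempala [2] learn intersections of $s$ halfspaces with integer weights at most $W$ in time $\exp(O(\sqrt{n\log(nW)\log s}))$. A halfspace on the cube can require $W=n^{\Theta(n)}$ [3], and their bound is then no better than storing the truth table. This leaves two questions.

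1. Can intersections of **polynomially many halfspaces with arbitrary weights** be learned on the cube in time $\exp(n^{1-\Omega(1)})$, under every distribution?
2. What can replace the **margin** in the analysis of such an algorithm?

| Method | Constraints allowed | Logarithm of running time |
|---|---|---|
| Klivans–Servedio [4] | clauses | $O(n^{1/3}\log n\log s)$ |
| Alman–Patel–Servedio [1] | arbitrary weights | $\sqrt n(\log n)^{O(s)}$ |
| Patel–Vempala [2] | integer weights at most $W$ | $O(\sqrt{n\log(nW)\log s})$ |
| This paper | arbitrary weights | $O((n\log n\log(ns))^{2/3})$ |

*Table 1: Distribution-free learning of $s$ constraints on the cube, with constant error.*

We answer the first question affirmatively. For the second, we use the precision of the inputs. The weights of a halfspace can span about $n$ different scales, and the top scale may be visible on very few points. In that case the data have a heavy-tailed direction. Restricting to such a tail shrinks the covariance determinant by much more than it shrinks the sample. For integer points this cannot happen often.

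### 1.1 Related Works

**Intersections of halfspaces.** The polynomial method handles few halfspaces of small weight [5]. It fails for arbitrary weights, because an intersection of two halfspaces can have threshold degree $\Omega(n)$ [6]. The case $s=2$ is studied further in [7]. Statistical query algorithms need $2^{\Omega(\sqrt n)}$ queries or exponentially small tolerance already for $\sqrt n$ halfspaces of small weight [8]. To our knowledge, no bound $\exp(n^{1-\Omega(1)})$ was known for polynomially many arbitrary halfspaces.

**Reliable learning.** The one-sided agnostic model is due to Kalai, Kanade and Mansour [9]. Kanade and Thaler [10] learn majorities in this model in time $2^{\widetilde O(\sqrt n)}$.

**Techniques we borrow.** Whitening a sample and guessing a Gaussian vector correlated with the target is the basic step of [1]. It is related to the rectangle arguments of Lovett [11] and Rothvoss [12]. The regions in [1] may lie on either side of the hyperplane, whereas we need a specified and possibly rare side. We analyze the Gaussian step through the observation model of stochastic localization [13] and slice sampling [14]. Determinant arguments for removing outliers from integer point sets appear in Dunagan and Vempala [15]. Our search for heavy tails uses Maurey's sampling argument [16]. The final greedy covering is as in [2].

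**Notation.** Logarithms are natural. Sets of examples are multisets, and $\mathbb E_A$ denotes the uniform average over $A$. We write $\Sigma_A=\mathbb E_A[xx^\top]$. Constants hidden in $O(\cdot)$ are absolute.

## 2 Preliminaries

**The learning model.** Let $\mathcal D$ be any distribution on $\{-B,\dots,B\}^n\times\{0,1\}$. The false rejection and false acceptance rates of a classifier $h$ are
$$\mathrm{FR}(h)=\Pr[h(x)=0,\ y=1],\qquad \mathrm{FA}(h)=\Pr[h(x)=1,\ y=0].$$
Let $\mathrm{opt}_s$ be the least value of $\mathrm{FA}(f)$ over intersections $f$ of $s$ halfspaces with $\mathrm{FR}(f)=0$. In the usual realizable PAC model, $\mathrm{opt}_s=0$.

We append a coordinate equal to $1$ to every input and continue to call the dimension $n$. This changes only constants. Every constraint then has the form $w\cdot x\le0$. Running time counts real arithmetic operations, including square roots and draws of uniform and Gaussian variables.

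**Standard facts.** We use the following two results.

- **(F1)** [17] There is an absolute constant $C_0$ with the following property. For every finite $A\subset\mathbb R^n$, with probability at least $3/4$, a sample of $C_0n$ independent uniform points of $A$ meets every halfspace that contains at least half of $A$.
- **(F2)** [18, 19] Intersections of $K$ halfspaces in $\mathbb R^n$ have VC dimension $O(nK\log(2K))$. For a class of VC dimension $V$, a sample of size $O(V\varepsilon^{-2}\log(1/\varepsilon))$ estimates all probabilities within $\varepsilon/4$, with probability at least $0.99$.

**Parameters.** Given $p\in(0,1/2]$, put
$$b=\log(16nB),\qquad \Lambda=\log(n/p),\qquad T=\big(n^2\,b\,\Lambda^2\log(16n)\big)^{1/3}.$$
We assume throughout that $n\ge2$ and $T\le n$. Set
$$\kappa=\frac{nb}{T},\qquad R^2=16\kappa\log(16n),\qquad \eta=\frac1{32R^2},\qquad \gamma=\frac{\eta p}{2},\qquad J=\Big\lceil\frac{4\Lambda}{\eta}\Big\rceil .$$
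The assumption $T\le n$ implies $b,\Lambda\le T$. Hence
$$1\le\kappa\le n,\qquad R\Lambda\sqrt n=4T,\qquad R^2\Lambda^2\le16T,\qquad \log(1/\gamma)=O(\Lambda).\tag{1}$$

## 3 Algorithm: Regularize and Focus

### 3.1 Algorithm Motivations

Suppose a fraction $p$ of the negative examples violates one constraint $w\cdot x\le0$. If we find a large set of negative examples that almost all violate it, then linear programming separates most of that set from the positive examples. We find such a set by alternating two components.

**Component 1: A random neuron.** We draw a Gaussian weight vector and a bias, and keep the points on which the resulting unit fires. A lucky draw has the effect of reweighting the points by a small exponential of $w\cdot x$. This favors the violators. The gain is small, however, when a few points carry all the variance of $w\cdot x$.

**Component 2: Regularization.** We split the current set into pieces on which no direction has this defect, and continue in a random piece. We use a full partition because the outliers may be exactly the violators we want to keep.

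### 3.2 Implementation Details

**States.** A *state* is a triple $(A,U,\Gamma)$. Here $A$ is a nonempty set of examples, $U$ is a subspace containing $A$, and $\Gamma$ is a positive definite operator on $U$. We require that
$$E(U,\Gamma)=\{x\in\mathbb Z^n\cap U:\ x^\top\Gamma^{-1}x\le20n^2\}\quad\text{contains $A$ and spans $U$.}\tag{2}$$
Replacing $A$ by a nonempty subset preserves (2). Put $M=\Sigma_A+\Gamma$, viewed as an operator on $U$. The *whitened* version of $x\in A$ is $z=M^{-1/2}x$. Note that $\mathbb E_A[zz^\top]\preceq I$.

**Definition 1.** A state is *regular* if the following hold for every point of $A$ and every unit vector $v\in U$.

- **(R1)** $\|z\|^2\le\mathbb E_A\|z\|^2+\kappa$. In particular, $\|z\|^2\le2n$.
- **(R2)** $\mathbb E_A(v\cdot z)^2\ge1/2$.
- **(R3)** Fewer than $|A|/(16n)$ points satisfy $v\cdot z>R$.

Below, $S$ is the input of Algorithm 2 and $m=\lceil16n/R^2\rceil$.

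> **Algorithm 1: Extract$(A,U,\Gamma)$.** Repeatedly apply the first available move, recomputing $M$ each time. Return the state when no move is found.
>
> 1. **Restrict.** If $A$ does not span $U$, replace $U$ by $\mathrm{span}(A)$ and restrict the quadratic form $\Gamma^{-1}$ to it.
> 2. **Trim.** If a point violates (R1), delete it.
> 3. **Tighten.** If (R2) fails, replace $\Gamma$ by $M/(10n)$.
> 4. **Zoom.** Make $\lceil2(16n)^m\log(2|S|^2)\rceil$ trials. In each, let $u$ be the normalized mean of $m$ independent uniform whitened points, skipping the trial if the mean is zero. Let $A'$ be the $\lceil|A|/(16n)\rceil$ points with the largest $u\cdot z$. If some trial has $\mathbb E_{A'}[u\cdot z]\ge R/2$, replace $A$ by that $A'$.

**Choosing a piece.** The routine **Piece**$(A,U,\Gamma)$ first partitions $A$. While the set $A_{\rm rem}$ of unassigned points is nonempty, it runs Extract$(A_{\rm rem},U,\Gamma)$ and makes the returned state a piece. It then draws a uniform point of $A$ and returns the piece containing it.

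> **Algorithm 2: Focus$(S,p)$.**
>
> Set $(A_0,U_0,\Gamma_0)=\mathrm{Piece}(S,\mathbb R^n,B^2I)$ and $t=1/(R\sqrt n)$. For $j=0,\dots,J-1$:
>
> 1. Draw $g\sim\mathcal N(0,tI)$ in $U_j$, and draw $\beta$ uniformly from $[-20n/\gamma,\,20n/\gamma]$.
> 2. In the whitened coordinates of state $j$, let $A_j'=\{z\in A_j:\ g\cdot z-t\|z\|^2/2\ge\beta\}$. Stop if this set is empty.
> 3. Set $(A_{j+1},U_{j+1},\Gamma_{j+1})=\mathrm{Piece}(A_j',U_j,\Gamma_j)$.
>
> Output all the nonempty sets $A_j$ and $A_j'$.

The learner uses $p=\varepsilon/(4C_0ns)$. The constant $C_1$ comes from Theorem 4, and $C_2$ is a sufficiently large constant.

> **Algorithm 3: Cover.** Draw $N=e^{O(T)}$ examples. Let $P$ be the positive ones and $S$ the negative ones. While $|S|>\varepsilon N/4$:
>
> 1. Run Focus$(S,p)$ independently $\lceil e^{C_2T}\rceil$ times.
> 2. From each output set, draw $C_0n$ uniform points. Use linear programming to look for $w'$ with $w'\cdot x\ge1$ on these points and $w'\cdot x\le0$ on $P$.
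> 3. If some solution has $w'\cdot x>0$ on at least $\frac12e^{-C_1T}|S|$ points of $S$, record it and delete those points from $S$. Otherwise stop.
>
> Output the intersection of the recorded halfspaces $\{w'\cdot x\le0\}$.

## 4 Learning Guarantees

### 4.1 Main Theorem

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2$, $s,B\ge1$ and $\varepsilon\in(0,1/2)$. Suppose that*
$$\tau:=\big(n^2\,\log n\,\log(nB)\,\log^2(ns/\varepsilon)\big)^{1/3}\le cn .$$
*For every $\mathcal D$, Algorithm 3 uses at most $e^{C\tau}$ examples and time. With probability at least $0.9$, it outputs an intersection $\hat h$ of halfspaces with*
$$\mathrm{FR}(\hat h)\le\varepsilon/4,\qquad \mathrm{FA}(\hat h)\le\mathrm{opt}_s+3\varepsilon/4 .$$

See Appendix D for the proof.

**Corollary 3.** *Intersections of $s$ arbitrary halfspaces over $\{0,1\}^n$ are PAC learnable under every distribution in time*
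$$\mathrm{poly}(1/\varepsilon)\cdot\exp\!\Big(O\big((n\log n\log(ns/\varepsilon))^{2/3}\big)\Big).$$

*Proof.* If $\tau\le cn$, apply Theorem 2 with $B=1$ and $\mathrm{opt}_s=0$. Otherwise $2^n=e^{O(\tau)}$, and it suffices to memorize $O(2^n/\varepsilon)$ examples. ∎

Theorem 2 rests on a statement that involves no labels.

**Theorem 4.** *There is an absolute constant $C_1$ such that the following holds. Let $S\subset\{-B,\dots,B\}^n$ be a finite multiset of nonzero points. Let $w\in\mathbb R^n$ satisfy $w\cdot x>0$ on at least a fraction $p$ of $S$. Then Focus$(S,p)$ runs in time $\mathrm{poly}(|S|)\,e^{O(T)}$. With probability at least $e^{-C_1T}$, one of its output sets $A$ satisfies*
$$|A|\ge e^{-C_1T}|S|\qquad\text{and}\qquad |\{x\in A:\ w\cdot x\le0\}|\le p|A| .$$

See Appendix C for the proof.

### 4.2 Discussion of the Parameters

**Weights.** Neither theorem assumes anything about the size of the weights or the distance of the data from the boundary.

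**Number of constraints.** The exponent depends on $s$ only through $\log^{2/3}s$. On the cube it remains $n^{1-\Omega(1)}$ for $s$ as large as $\exp(n^{1/2-\delta})$, for every fixed $\delta>0$.

**Input precision.** For polynomial $s$ and $1/\varepsilon$, the exponent remains $n^{1-\Omega(1)}$ when each coordinate has up to $n^{1-\delta}$ bits.

## 5 Proof Overview

Let $G=\{x:w\cdot x>0\}$. The *odds* of a set $A$ are $|A\cap G|/|A\setminus G|$. We must raise the odds from $p$ to $1/p$.

### 5.1 A Determinant Pays for Regularity

For a state, define
$$\Phi(A,U,\Gamma)=\log\det(20n^2M)-2\log\operatorname{covol}(\mathbb Z^n\cap U).$$
The determinant is taken on $U$, and $\operatorname{covol}$ is the volume of a fundamental cell of the lattice. The potential starts below $2nb$ and is never negative. Whenever Extract loses a factor $e^a$ of the points, $\Phi$ falls by at least $\kappa a$. Between extractions it rises by at most $\kappa$. The extractions along a whole run therefore cost a factor of at most $\exp(2nb/\kappa+J)$.

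### 5.2 A Random Neuron Raises the Odds

On a regular state, every linear form has a constant part of its second moment on values of size at most $R$. An exponential reweighting of strength $1/R$ then multiplies the odds by $1+\Omega(1/R^2)$. This holds whichever side of the hyperplane carries the variance. A random neuron imitates the reweighting at a cost of $\exp(O(\sqrt n/R+\Lambda))$ in both probability and size.

### 5.3 Balancing the Two Costs

We need $O(R^2\Lambda)$ rounds. Up to logarithms, the neurons cost $\sqrt{n\kappa}$ in the exponent and regularization costs $n/\kappa$. The two are equal at $\kappa\approx n^{1/3}$, which gives the exponent $n^{2/3}$.

## 6 Conclusion and Future Work

**Conclusion.** Intersections of polynomially many halfspaces on the Boolean cube are learnable in subexponential time, with no assumption on the weights or the distribution. Integrality of the inputs takes the place of a margin.

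**Limitations and future work.** We do not determine the optimal exponent. Our upper bound is $n^{2/3}$ up to logarithms, and the statistical query lower bound of [8] is $n^{1/2}$. The potential depends on the input precision, so the case of arbitrary real inputs remains open. Finally, the hypothesis may contain $e^{O(\tau)}$ halfspaces, far more than the target has.

## References

[1] J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. STOC 2026. arXiv:2603.08700.

[2] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[3] J. Håstad. On the size of weights for threshold gates. SIAM J. Discrete Math., 1994.

[4] A. Klivans, R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. JCSS, 2004.

[5] A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. JCSS, 2004.

[6] A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. Combinatorica, 2013.

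[7] Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

[8] A. Klivans, A. Sherstov. Unconditional lower bounds for learning intersections of halfspaces. Machine Learning, 2007.

[9] A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. JCSS, 2012.

[10] V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT 2014.

[11] S. Lovett. Communication is bounded by root of rank. JACM, 2016.

[12] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.

[13] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[14] R. Neal. Slice sampling. Annals of Statistics, 2003.

[15] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

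[17] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[19] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

## Appendix A: Regular Pieces

### A.1 Properties of the Potential

**Lemma 5.** *Every state has $\Phi\ge0$. Restrict yields a state and does not increase $\Phi$. For every nonempty $A\subseteq S$, the triple $(A,\mathbb R^n,B^2I)$ is a state with $\Phi\le2nb$.*

*Proof.* Put $L=20n^2$ and $d=\dim U$. Use the inner product $\langle x,y\rangle=x^\top\Gamma^{-1}y$ on $U$. Let $\mathsf G_A$ be the Gram matrix of the points of $A$. For a subspace $U'\subseteq U$ spanned by integer vectors, let $D(U')$ be the Gram determinant of a basis of the lattice $\mathbb Z^n\cap U'$, with $D(\{0\})=1$.

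We have $D(U)=\operatorname{covol}(\mathbb Z^n\cap U)^2/\det\Gamma$. Sylvester's identity gives $\det M/\det\Gamma=\det(I+\mathsf G_A/|A|)$. Therefore
$$\Phi=\log\det(I+\mathsf G_A/|A|)+d\log L-\log D(U).\tag{3}$$

Let $d'=\dim U'$. By (2), a lattice basis of $\mathbb Z^n\cap U'$ extends to a vector space basis of $U$ by adding $d-d'$ elements of $E(U,\Gamma)$. These vectors generate a full-rank sublattice of $\mathbb Z^n\cap U$, so their Gram determinant is at least $D(U)$. Each added vector multiplies the Gram determinant by at most $L$. Hence
$$D(U)\le L^{d-d'}D(U').\tag{4}$$

Taking $U'=\{0\}$ in (4) shows that $\Phi\ge0$. Now take $U'=\mathrm{span}(A)$. Restrict preserves all inner products on $U'$. It therefore preserves (2) and the first term of (3). By (4), it does not increase the rest of (3).

Finally, $E(\mathbb R^n,B^2I)$ contains $S$ and the standard basis. For this state $\operatorname{tr}M\le2nB^2$. The AM–GM inequality gives $\Phi\le n\log(40n^2B^2)\le2nb$. ∎

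**Lemma 6.** *Suppose $(A,U,\Gamma)$ satisfies (R1). For every nonempty $A'\subseteq A$ and every unit $u\in U$,*
$$\Phi(A',U,\Gamma)-\Phi(A,U,\Gamma)\le\min\Big\{\kappa,\ \kappa+1-\tfrac12\mathbb E_{A'}(u\cdot z)^2\Big\},$$
*where the whitening is that of $A$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $M^{-1/2}(\Sigma_{A'}+\Gamma)M^{-1/2}$. The left side equals $\sum_i\log\mu_i$. By (R1),
$$\sum_i(\mu_i-1)=\mathbb E_{A'}\|z\|^2-\mathbb E_A\|z\|^2\le\kappa .$$
The first bound follows from $\log\mu\le\mu-1$. For the second, use $\log\mu_1\le\mu_1/2$ for the top eigenvalue. This gives $\sum_i\log\mu_i\le\kappa+1-\mu_1/2$, and $\mu_1\ge\mathbb E_{A'}(u\cdot z)^2$. ∎

### A.2 Analysis of Extract

**Lemma 7.** *Every move of Extract yields a state and does not increase $\Phi-\kappa\log|A|$. Tighten decreases $\Phi$ by at least $0.4$.*

*Proof.* Restrict is covered by Lemma 5. Trim and Zoom pass to nonempty subsets, so they preserve (2).

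*Trim.* Let $a=|A|$, which is at least $2$ when (R1) fails. Deleting $x_0$ adds $(\Sigma_A-x_0x_0^\top)/(a-1)$ to $M$. By concavity of $\log\det$, the change in $\Phi$ is at most
$$\frac{\mathbb E_A\|z\|^2-\|z_0\|^2}{a-1}\le-\frac{\kappa}{a-1}\le-\kappa\log\frac a{a-1}.$$

*Tighten.* This move is used only when $A$ spans $U$ and (R1) holds. For $x\in A$, the new value of $x^\top\Gamma^{-1}x$ is $10n\|z\|^2\le20n^2$. So (2) holds. Let $\sigma_i\le1$ be the eigenvalues of $\mathbb E_A[zz^\top]$. One of them is below $1/2$, so the change in $\Phi$ is
$$\sum_i\log\Big(\sigma_i+\frac1{10n}\Big)\le\log0.6+0.1<-0.4 .$$

*Zoom.* Here (R1) holds and $\mathbb E_{A'}(u\cdot z)^2\ge R^2/4$. By Lemma 6, the change in $\Phi$ is at most
$$\kappa+1-2\kappa\log(16n)\le-\kappa\log(16n)\le-\kappa\log(|A|/|A'|).\qquad∎$$

**Lemma 8.** *With probability at least $1/2$, all pieces built by one call of Piece are regular.*

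*Proof.* Every returned state satisfies (R1) and (R2). We bound the probability that Zoom misses a violation of (R3).

Suppose (R3) fails for $v$. Let $A_{\rm tail}=\{z:v\cdot z>R\}$ and let $\bar z$ be its mean. Then $\|\bar z\|>R$. With probability at least $(16n)^{-m}$, all $m$ points of a trial lie in $A_{\rm tail}$. Conditioned on this event, their mean $y$ satisfies
$$\mathbb E\|y-\bar z\|^2\le2n/m\le R^2/8 .$$
With conditional probability at least $1/2$, we therefore have $\|y-\bar z\|\le R/2\le\|\bar z\|/2$. The angle between $y$ and $\bar z$ is then at most $\pi/6$, so $u\cdot\bar z\ge R/2$. The set $A'$ consists of the points with the largest $u\cdot z$, and $|A'|\le|A_{\rm tail}|$. Hence $\mathbb E_{A'}[u\cdot z]\ge u\cdot\bar z$, and the trial succeeds.

All trials of one search thus fail with probability at most $1/(2|S|^2)$. A successful Zoom strictly shrinks $A$, because $\mathbb E_A[u\cdot z]\le1<R/2$. One call of Piece therefore makes at most $|S|^2$ searches. A union bound completes the proof. ∎

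## Appendix B: Raising the Odds

The odds of a distribution $Q$ are $Q(G)/Q(G^c)$. We will twice use the following observation. Suppose $Q$ has finite odds $o$ and $Q(G)\ge p/2$. Define
$$F=\mathbf 1_G-(1-\eta)\,o\,\mathbf 1_{G^c}.\tag{5}$$
Then $F\le1$ and $\mathbb E_QF=\eta Q(G)\ge\gamma$. Any set on which $F$ has positive average has odds at least $(1-\eta)o$. Also, a random variable that is at most $1$ and has mean at least $\gamma$ is positive with probability at least $\gamma$.

### B.1 Exponential Reweighting

**Lemma 9.** *Let $(A,U,\Gamma)$ be regular, with odds $o\in(0,\infty)$. There is $\theta\in U$ of norm $1/R$ such that the distribution $Q(z)\propto e^{\theta\cdot z}$ on $A$ has odds at least $(1+4\eta)o$.*

*Proof.* Since $A$ meets $G$, the form $w\cdot x$ is nonzero on $U$. It is therefore a positive multiple of $v\cdot z$ for some unit $v\in U$. Put $\theta=v/R$ and $y=\theta\cdot z$.

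By (R1), and by (R3) applied to $\pm v$, the points with $|v\cdot z|>R$ contribute at most $2n\cdot2/(16n)=1/4$ to $\mathbb E_A(v\cdot z)^2$. Then (R2) gives
$$\mathbb E_A\min\{|y|,1\}\ge\mathbb E_A\big[y^2\mathbf 1_{|y|\le1}\big]\ge\frac1{4R^2}.$$
Let $a_+$ and $a_-$ be the averages of $\min\{|y|,1\}$ over $A\cap G$ and $A\setminus G$. Then $a_++a_-\ge1/(4R^2)$.

For $y>0$ we have $e^y\ge1+y$. For $y\le0$ we have $e^y\le1-\frac12\min\{|y|,1\}$. The reweighting therefore multiplies the odds by at least
$$\frac{1+a_+}{1-a_-/2}\ge1+\frac{a_++a_-}2\ge1+\frac1{8R^2}=1+4\eta.\qquad∎$$

### B.2 One Random Neuron

**Lemma 10.** *Let $(A,U,\Gamma)$ be regular, with finite odds $o$ and $|A\cap G|\ge p|A|/2$. Let $A'$ be produced by steps 1 and 2 of Focus, and put $\xi=\sqrt n/R$. With probability at least $\gamma^3e^{-6\xi}/(160n)$, the set $A'$ has odds at least $(1-\eta)(1+4\eta)o$ and size at least $(\gamma/4)^2e^{-11\xi}|A|$.*

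*Proof.* Take $\theta$ and $Q$ from Lemma 9, and let $F$ be the function (5) for $Q$. Note that $\|\theta\|^2/t=tn=\xi$. Write $h_g(z)=g\cdot z-t\|z\|^2/2$.

**Step 1: A planted law for $(g,\beta)$.** Independently draw $X\sim Q$, a standard Gaussian vector $Z\in U$, and an exponential variable $Y$ of mean $1$. Set
$$g=\theta+tX+\sqrt t\,Z,\qquad \beta=h_g(X)-Y .$$
Let $f_z$ be the density of $\mathcal N(\theta+tz,tI)$, and let $f=\sum_zQ(z)f_z$ be the density of $g$. The posterior of $X$ given $g$ is
$$\pi_g(z)\propto e^{\theta\cdot z}f_z(g)\propto e^{h_g(z)} .$$
Given $g$ and $X=z$, the density of $\beta$ is $e^{\beta-h_g(z)}\mathbf 1\{\beta\le h_g(z)\}$. So, given $(g,\beta)$, the point $X$ is uniform on $A'$. It follows that $\mathbb E[\mathbb E_{A'}F]=\mathbb E_QF\ge\gamma$. Hence $\mathbb E_{A'}F>0$ with planted probability at least $\gamma$.

**Step 2: The set is large.** For $z,z'\in A$,
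$$\int f_z^2/f_{z'}=e^{t\|z-z'\|^2}\le e^{8\xi}.$$
By convexity of $1/x$, also $\int f_z^2/f\le e^{8\xi}$. Since $|\theta\cdot z|\le\sqrt2\,\xi$, we have $\max_zQ(z)\le e^{3\xi}/|A|$. Therefore
$$\mathbb E\sum_z\pi_g(z)^2=\sum_zQ(z)^2\int\frac{f_z^2}{f}\le\frac{e^{11\xi}}{|A|}.$$
Put $r=(\gamma/4)^2e^{-11\xi}|A|$. If $|A'|\le r$, then $X$ lies in the largest upper level set of $h_g$ that has at most $r$ points. That set depends only on $g$. By the Cauchy–Schwarz and Jensen inequalities, this event has probability at most
$$\mathbb E\Big(r\sum_z\pi_g(z)^2\Big)^{1/2}\le\gamma/4 .$$

**Step 3: The bias is in range.** We have $\beta=\theta\cdot X+t\|X\|^2/2+\sqrt t\,Z\cdot X-Y$. Since $\|\theta\|\le1$ and $t\le1$,
$$\mathbb E|\beta|\le2\sqrt{2n}+n+1\le5n .$$
So $|\beta|>20n/\gamma$ with probability at most $\gamma/4$.

Let $\mathcal E$ be the event that $\mathbb E_{A'}F>0$, $|A'|>r$ and $|\beta|\le20n/\gamma$. It depends only on $(g,\beta)$, and its planted probability is at least $\gamma/2$.

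**Step 4: Change of measure.** Let $\mathbb P_0$ be the law of $(g,\beta)$ used by Focus, and let $\ell(g)$ be the ratio of $f$ to the density of $\mathcal N(0,tI)$. By convexity,
$$\mathbb E_0\,\ell^2\le\max_ze^{\|\theta+tz\|^2/t}\le e^{6\xi}.$$
Under the planted law, the conditional density of $\beta$ is at most $1$. On $\{|\beta|\le20n/\gamma\}$, the ratio $\varrho$ of the planted density to that of $\mathbb P_0$ therefore satisfies $\varrho\le(40n/\gamma)\ell(g)$. It also satisfies $\mathbb E_0[\varrho\mid g]\le\ell(g)$. Thus $\mathbb E_0\varrho^2\le(40n/\gamma)e^{6\xi}$. By Cauchy–Schwarz,
$$(\gamma/2)^2\le\mathbb P_0(\mathcal E)\cdot(40n/\gamma)\,e^{6\xi}.$$
This is the stated probability bound, and both conclusions hold on $\mathcal E$. ∎

### B.3 Choosing a Piece

**Lemma 11.** *Let $(A,U,\Gamma)$ be a state with finite odds $o$ and $|A\cap G|\ge p|A|/2$. Suppose $\Phi(A',U,\Gamma)\le\bar\Phi$ for every nonempty $A'\subseteq A$. With probability at least $\gamma/4$, Piece returns a regular state whose set $A^+$ has odds at least $(1-\eta)o$ and whose potential $\Phi^+$ satisfies*
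$$\log\frac{|A|}{|A^+|}\le\log\frac2\gamma+\frac{\bar\Phi-\Phi^+}{\kappa}.$$

*Proof.* By Lemma 8, all pieces are regular with probability at least $1/2$. Fix such a partition. Let $F$ be the function (5) for the uniform distribution on $A$. A piece is chosen with probability proportional to its size, so $\mathbb E[\mathbb E_{A^+}F]\ge\gamma$. Thus $\mathbb E_{A^+}F>0$ with probability at least $\gamma$.

The pieces extracted while $|A_{\rm rem}|<\gamma|A|/2$ have total probability less than $\gamma/2$. For every other piece, $|A_{\rm rem}|\ge\gamma|A|/2$, and Lemma 7 gives $\kappa\log(|A_{\rm rem}|/|A^+|)\le\bar\Phi-\Phi^+$. ∎

## Appendix C: Proof of Theorem 4

Write $\Phi_j$ for the potential of state $j$. Every state returned by Extract satisfies (R1). By Lemma 6, every nonempty subset of $A_j$, paired with $(U_j,\Gamma_j)$, has potential at most $\Phi_j+\kappa$.

**The good event.** Apply Lemma 11 to the first call of Piece, with $\bar\Phi=2nb$ by Lemma 5. If $S\subseteq G$, the same proof with $F=1$ gives the size bound, and $A_0$ already has infinite odds. In round $j$, apply Lemma 10 and then Lemma 11 with $\bar\Phi=\Phi_j+\kappa$. End the analysis as soon as an output set has odds at least $1/p$. Call a run *good* if all these applications succeed up to that moment.

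**The odds.** In a good run, the first call multiplies the odds by at least $1-\eta$. Each neuron step increases them. Each complete round multiplies them by at least
$$(1+4\eta)(1-\eta)^2\ge1+\eta .$$
The fraction of points in $G$ therefore stays at least $(1-\eta)p\ge p/2$, as both lemmas require. Moreover,
$$(1-\eta)\,p\,(1+\eta)^J\ge\tfrac p2\,e^{2\Lambda}\ge1/p .$$
So some output set $A$ reaches odds at least $1/p$ within $J$ rounds. It satisfies $|A\setminus G|\le p|A|$.

**The probability.** Multiplying the conditional probabilities, a run is good with probability at least
$$\exp\big(-(J+1)\cdot O(\sqrt n/R+\Lambda)\big)=\exp\big(-O(R\Lambda\sqrt n+R^2\Lambda^2)\big)=e^{-O(T)},$$
where the last step uses (1).

**The size.** In a good run,
$$\log\frac{|S|}{|A_0|}\le O(\Lambda)+\frac{2nb-\Phi_0}\kappa,\qquad \log\frac{|A_j|}{|A_{j+1}|}\le O\Big(\frac{\sqrt n}R+\Lambda\Big)+\frac{\Phi_j-\Phi_{j+1}}\kappa .$$
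If the analysis ends at a set $A_j'$, its last step costs only $O(\sqrt n/R+\Lambda)$. The potentials telescope, and the last one is nonnegative by Lemma 5. Hence
$$\log\frac{|S|}{|A|}\le\frac{2nb}\kappa+O(T)=O(T).$$

**The running time.** In every run, good or not, the potential is at most $2nb+J\kappa$ by Lemmas 5–7. A call of Extract makes at most $n$ Restrict moves, at most $|S|$ Trim and Zoom moves, and at most $2.5(2nb+J\kappa)$ Tighten moves. The number of Zoom trials is controlled by $(16n)^m\le16n\,e^{n/\kappa}\le16n\,e^{T}$. There are at most $(J+1)|S|$ calls of Extract. The total time is $\mathrm{poly}(|S|)\,e^{O(T)}$. ∎

## Appendix D: Proof of Theorem 2

With $p=\varepsilon/(4C_0ns)$ we have $T=\Theta(\tau)$. For small enough $c$, the standing assumption $T\le n$ holds. Let $f^\star$ attain $\mathrm{opt}_s$, with constraints $w_i\cdot x\le0$ for $i\le s$. Almost surely, every point of $P$ satisfies all of them.

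**The number of halfspaces.** Each recorded halfspace removes at least a fraction $\frac12e^{-C_1T}$ of $S$. So at most
$$K=\lceil2e^{C_1T}\log(4/\varepsilon)\rceil=e^{O(T)}$$
are recorded, whatever the value of $N$.

**Progress.** Suppose that at the start of an iteration, some $w_i$ is violated by at least $p|S|$ points of $S$. By Theorem 4, with probability at least $e^{-C_1T}$ a run of Focus outputs a set $A$ with $|A|\ge e^{-C_1T}|S|$ in which all but a fraction $p$ of the points violate $w_i$.

The $C_0n$ points drawn from $A$ then all violate $w_i$ with probability at least $1-C_0np\ge3/4$. In that case a positive multiple of $w_i$ is feasible for the linear program. By (F1), with probability at least $3/4$, every feasible $w'$ has $w'\cdot x>0$ on more than half of $A$. Both events occur with probability at least $1/2$.

One run therefore yields an acceptable solution with probability at least $\frac12e^{-C_1T}$. For large enough $C_2$, the iteration fails with probability at most $1/(20(K+1))$.

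**Empirical error.** With probability at least $0.95$, no iteration fails in this way. At termination, either $|S|\le\varepsilon N/4$, or each $w_i$ is violated by fewer than $pN$ of the remaining negative examples. In both cases, at most $\varepsilon N/4$ of the remaining negative examples are rejected by $f^\star$. The empirical rates thus satisfy
$$\widehat{\mathrm{FR}}(\hat h)=0,\qquad \widehat{\mathrm{FA}}(\hat h)\le\widehat{\mathrm{FA}}(f^\star)+\varepsilon/4 .$$

**Generalization.** Take
$$N=O\big(nK\log(2K)\,\varepsilon^{-2}\log(1/\varepsilon)\big)=e^{O(T)}.$$
By (F2), with probability at least $0.97$, both empirical rates are within $\varepsilon/4$ of their true values for all intersections of $K$ halfspaces, and the same holds for $\widehat{\mathrm{FA}}(f^\star)$. With total probability at least $0.9$, we get $\mathrm{FR}(\hat h)\le\varepsilon/4$ and $\mathrm{FA}(\hat h)\le\mathrm{opt}_s+3\varepsilon/4$.

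Each linear program has $n$ variables and at most $N+C_0n$ constraints, with integer coefficients bounded by $B$. It is solved in time polynomial in $N$, $n$ and $\log B$. Together with Theorem 4, this gives total time $e^{O(T)}=e^{O(\tau)}$. ∎
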